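# The Optimal Rate of Projected Subgradient Methods over Every Infinite Product of Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $n$ agents average their states with an arbitrary sequence of row-stochastic matrices and take projected subgradient steps whose lengths may depend on the agent and the network. We determine the best accuracy that any such step lengths can deliver, for every sequence and every horizon. It is governed by one number $K$, the expected count of uniformly random targets that the Markov chain of the product visits in succession. For convex $L$-Lipschitz objectives and initial distance $R$, the optimal error lies between $LR/\sqrt{8n(1+K)}$ and $4LR/\sqrt{1+K}$, and both orders occur. No ergodicity, connectivity or lower bound on the weights is assumed. A causal local rule attains the upper bound. The lower bound holds for linear objectives, and for step lengths of either sign chosen with knowledge of the problem and of all future matrices. For irreducible matrices with positive diagonals whose positive entries are at least a nonincreasing $\beta_t$, the worst-case optimal error is of order $(1+\sum_{t\le T}\beta_t^{n-1})^{-1/2}$.

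## I. Introduction

In decentralized optimization, $n\ge2$ agents minimize the average $f=\frac1n\sum_i f_i$ of their private objectives over a network that changes with time. When links are directed and senders do not know who hears them, the agents can normalize only the rows of their mixing matrices. The resulting infinite product of stochastic matrices (IPSM) favors some agents, so a subgradient method that treats all agents alike generally misses the minimizer.

The simplest remedy lets each agent choose the length $s_i(t)$ of its own step. For $t=1,2,\dots$, the method is

$$v_i(t)=\sum_j A_{ij}(t)x_j(t-1),\qquad x_i(t)=\mathcal P_{\mathcal X}\big[v_i(t)-s_i(t)g_i(t)\big], \tag{1}$$

where $g_i(t)\in\partial f_i(v_i(t))$ and $\mathcal P_{\mathcal X}$ is the projection onto the feasible set. Following Xia et al. [1], we call network-dependent lengths *stretches*. Those authors divide a common step size by the self-weight $A_{ii}(t)$, allow the positive weights to vanish over time, and suggest that stretches can both remove the bias and accelerate the method. Their proposal raises a basic question. On a given sequence of matrices, how much accuracy can the best stretches deliver in $T$ rounds, and can the agents achieve it without knowing the future?

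The usual analysis bounds the distance from the product to its rank-one limit and then compensates for the absolute probability sequence. It cannot answer this question. The absolute probabilities depend on future matrices, and the convergence speed of the product is the wrong quantity. We will exhibit a geometrically convergent product on which no stretches work, and a divergent product on which they give the usual $T^{-1/2}$ rate.

Our contributions are the following.

- We attach to every IPSM a *clock*, which the agents compute by a linear recursion. It counts the random targets collected by the Markov chain of the product.
- We give a causal stretch rule whose error is bounded by the clock alone, with absolute constants. The proof uses no estimate of the disagreement between agents.
- We prove a matching lower bound for all stretches. For each accuracy, one linear program is hard on all networks at once. Together, the two bounds give the optimal error $\mathcal E_T$ on every sequence (Theorem 4):
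$$\frac{LR}{\sqrt{8n(1+K^*(T))}}\le \mathcal E_T\le\frac{4LR}{\sqrt{1+K^*(T)}},$$
where $K^*(T)$ is the largest clock reading up to round $T$. The dependence on $n$ is sharp at both ends.
- For the vanishing weights considered in [1], we obtain the worst-case rate and the exact solvability threshold $\sum_t\beta_t^{n-1}=\infty$.

Section II reviews earlier work. Section III constructs the clock and estimates its growth, and Section IV proves the optimization bounds. Section V treats three examples, and Section VI concludes.

## II. Related Works

The classical theory of IPSMs gives conditions for convergence to rank one [2], [3]. Xia et al. [1] prove ergodicity when the positive weights decay no faster than $t^{-\lambda/B}$, where $\lambda<1$ and $B=(n-1)\lceil\log_2n\rceil$. Their optimization results also assume that the off-diagonal entries of fixed-length block products are summable (Assumption 2 of the arXiv version). Under that assumption the tail products approach the identity, which is incompatible with ergodicity. We therefore do not use those results.

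For doubly stochastic weights, method (1) was analyzed in [4], and spectral-gap bounds for dual averaging appear in [5]. Subgradient-push [6] handles directed graphs but requires out-degrees. For a fixed row-stochastic matrix, one can divide by an estimate of the Perron vector [7]. Under switching, common step sizes may fail to converge [8], while sufficient conditions involving the absolute probability sequence are given in [9].

The closest work is that of Liang, Song and Yuan [10]. They obtain exact convergence for smooth objectives over time-varying row-stochastic networks, assuming uniform strong connectivity and weights bounded away from zero. Each of their agents mixes an $n$-vector of influence weights and resets its own entry. We borrow this device, but reset the entry to a moving level. As in [10], each agent knows $n$ and its own index.

The lower bounds in [11], [12] concern all first-order methods on the worst network with a given condition number. Ours concerns the methods (1) on each individual sequence. It does not extend to methods with dual variables, which can use fewer rounds [11]. Hitting times appear in bounds for a single random-walk token in [13]. To our knowledge, matching bounds for (1) on arbitrary sequences have not been published.

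Three classical ideas enter the proofs. Walking until a randomly drawn target is reached is the naive stopping rule of Lovász and Winkler [14]. Lemma 3 is a form of the stopping argument behind Lépingle's inequality [15]. Our hard problem generalizes the slow convergence of alternating projections in a thin wedge [16].

## III. Theoretical Results on Infinite Products of Stochastic Matrices

Throughout, $A(1),A(2),\dots$ are arbitrary $n\times n$ row-stochastic matrices. Inequalities between vectors or matrices are entrywise, and $e_i$ is the $i$th unit vector.

### A. The Clock of an IPSM

**Definition 1 (Clock).** Let $\tau(0)=0\in\mathbb R^{n\times n}$. For $t\ge1$, the matrix $\tau(t)$ has the same off-diagonal entries as $A(t)\tau(t-1)$, and

$$\tau_{ii}(t)=\frac{n+\sum_{j\ne i}\tau_{ij}(t)}{n-1}. \tag{2}$$

The *clock* of agent $i$ and its *increment* are

$$K_i(t)=\frac1n\sum_j\tau_{ij}(t),\qquad h_i(t)=K_i(t)-\sum_jA_{ij}(t)K_j(t-1).$$

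We write $K^*(T)=\max_{i,\,t\le T}K_i(t)$.

Equation (2) says that $\tau_{ii}(t)=1+K_i(t)$. Thus agent $i$ averages the rows it receives and then sets its own entry one unit above the mean of its row.

**Lemma 1.** Put $p_{ij}(t)=(1+K_i(t)-\tau_{ij}(t))/n$, and let $q_i(t)=\sum_kA_{ik}(t)p_k(t-1)$ be the mixture of the rows $p_k(t-1)$. Each $p_i(t)$ is a probability vector, and for $t\ge1$,

$$h_i(t)=\frac{n}{n-1}q_{ii}(t),\qquad p_i(t)=q_i(t)+h_i(t)\Big(\frac1n\mathbf 1-e_i\Big). \tag{3}$$

In particular $0\le h_i(t)\le2$, and

$$\tau(t)=A(t)\tau(t-1)+n\operatorname{diag}(h(t))\ge A(t)\tau(t-1)\ge0. \tag{4}$$

*Proof.* The $i$th rows of $\tau(t)$ and $A(t)\tau(t-1)$ differ only in entry $i$, and their means differ by $h_i(t)$. This gives the equality in (4) and the second identity in (3). The first identity follows because $p_{ii}(t)=0$. The entries of $p_i(t)$ sum to one, and $p_i(0)=\mathbf 1/n$. Nonnegativity of $h$, $p$ and $\tau$ now follows by induction. ∎

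**Definition 2 (Backward chain).** Fix an agent $i$ and a round $T\ge1$. Let $Z_T=i$, write $\mathcal F_t=\sigma(Z_t,\dots,Z_T)$, and draw $Z_{T-1},\dots,Z_0$ according to
$$\mathbb P(Z_{t-1}=j\mid\mathcal F_t)=A_{Z_tj}(t).$$

Unrolling any recursion $y(t)=A(t)y(t-1)+c(t)$ with $y(0)=0$ gives

$$y_i(T)=\mathbb E\sum_{t=1}^Tc_{Z_t}(t). \tag{5}$$

Let the *targets* $J_1,J_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and independent of $Z$. We read the path in increasing time and collect the targets in order. Set $\theta_0=1$ and
$$\theta_m=\min\{t:\ \theta_{m-1}\le t\le T,\ Z_t=J_m\},$$
with $\theta_m=T+1$ if the set is empty. Equal consecutive targets are collected in the same round. Let $N_t=\#\{m\ge1:\theta_m=t\}$ and $N=\sum_{t\le T}N_t$.

**Lemma 2.** For $1\le t\le T$ we have $\mathbb E[N_t\mid\mathcal F_t]=h_{Z_t}(t)$. Consequently $\mathbb EN=K_i(T)$.

*Proof.* We show by induction that, given $\mathcal F_t$, the target pending after round $t$ has law $p_{Z_t}(t)$. For $t=0$ this target is $J_1$, which is uniform.

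Suppose the claim holds for $t-1$. Averaging over $Z_{t-1}$ shows that, given $\mathcal F_t$, the target pending at the start of round $t$ has law $q_{Z_t}(t)$. If it differs from $Z_t$, nothing happens. Otherwise it is collected, and fresh independent targets are drawn until one differs from $Z_t$. In that case the mean number collected is $n/(n-1)$, and the new pending target is uniform on the other agents. By (3), this proves the induction step and the formula for $N_t$. The last assertion follows from (5). ∎

The times $\theta_m$ run forward, whereas the martingales of the chain run backward. The next lemma lets us sample such a martingale at arbitrary random times.

**Lemma 3.** Let $M_1,\dots,M_T$ be random vectors such that $M_T=0$, $M_t$ is $\mathcal F_t$-measurable, and $\mathbb E[M_t\mid\mathcal F_{t+1}]=M_{t+1}$. Let $\lambda_t>0$ be $\mathcal F_t$-measurable. There is a process $\widetilde M$ with $\widetilde M_T=0$ and $\|M_t-\widetilde M_t\|\le\lambda_t$ such that

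$$\mathbb E\sum_{t<T}\lambda_t\|\widetilde M_t-\widetilde M_{t+1}\|\le\sum_{t<T}\mathbb E\|M_t-M_{t+1}\|^2 .$$

*Proof.* Going down from $T$, set $\widetilde M_t=M_t$ if $\|M_t-\widetilde M_{t+1}\|>\lambda_t$, and $\widetilde M_t=\widetilde M_{t+1}$ otherwise. Then $\|M_t-\widetilde M_t\|\le\lambda_t$ and $\lambda_t\|\widetilde M_t-\widetilde M_{t+1}\|\le\|\widetilde M_t-\widetilde M_{t+1}\|^2$. In both cases,
$$\|\widetilde M_t-\widetilde M_{t+1}\|^2+\|M_t-\widetilde M_t\|^2=\|M_t-\widetilde M_{t+1}\|^2 .$$
By the martingale property, the right side has expectation $\mathbb E\|M_{t+1}-\widetilde M_{t+1}\|^2+\mathbb E\|M_t-M_{t+1}\|^2$. Summing over $t$ and telescoping proves the lemma. ∎

### B. Growth of the Clock

The following assumption describes the networks of [1], with no restriction on the rate of decay. It is used only where it is cited.

**Assumption 1.** Each $A(t)$ is irreducible and has a positive diagonal. Its positive entries are at least $\beta_t$, where $1/3\ge\beta_1\ge\beta_2\ge\dots>0$.

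Write $S(T)=\sum_{t=1}^T\beta_t^{n-1}$.

**Theorem 1.**

a) Under Assumption 1, $1+K_i(T)\ge(1+S(T))/n$ for all $i$ and $T$.

b) For every such $\{\beta_t\}$, some sequence satisfying Assumption 1 has $A_{i1}(t)\ge1/3$ for all $i,t$, and
$$1+K^*(T)\le7n(3/2)^{n-1}(1+S(T))\quad\text{for all }T.$$

*Proof.* **Part a).** Let $\mu_j(t)=\min_i\tau_{ij}(t)$ and $\mu(t)=\frac1n\sum_j\mu_j(t)$. Then $K_i(t)\ge\mu(t)\ge0$, and $\mu$ is nondecreasing by (4).

Multiplication by an irreducible matrix with positive diagonal enlarges every nonempty proper support. Hence, for $s\ge1$, all entries of $A(s+n-1)\cdots A(s+1)$ are positive, and so they are at least $\eta=\beta_{s+n-1}^{n-1}$. By (4),
$$\mu_j(s+n-1)\ge\mu_j(s)+\eta\big(\tau_{jj}(s)-\mu_j(s)\big).$$
Since $\tau_{jj}(s)=1+K_j(s)\ge1+\mu(s)$, averaging over $j$ gives $\mu(s+n-1)\ge\mu(s)+\eta$. Apply this at $s=1,n,2n-1,\dots$ and use the monotonicity of $\beta_t$:
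$$K_i(T)\ge\frac1{n-1}\sum_{t=n}^T\beta_t^{n-1}\ge\frac{S(T)}{n-1}-1.$$
Together with $K_i(T)\ge0$, this proves a).

**Part b).** Let row $i$ of $A(t)$ put weight $\beta_t$ on agent $i+1$ if $i<n$, weight $\beta_t$ on agent $i$ if $i>1$, and the remainder on agent $1$. The remainder is at least $1/3$, so Assumption 1 holds.

We bound $\mathbb P(Z_t=n)$. The chain avoids agent $1$ throughout $[t,T]$ with probability at most $(2/3)^{T-t}$. Otherwise, let $t+\ell$ be the smallest time after $t$ at which it is at agent $1$. To be at $n$ at time $t$, it must make $n-1$ advances and $\ell-n+1$ stays, beginning with an advance. Each of these moves has probability at most $\beta_t$. Therefore
$$\mathbb P(Z_t=n)\le(2/3)^{T-t}+\sum_{\ell\ge n-1}\binom{\ell-1}{n-2}\beta_t^\ell=(2/3)^{T-t}+\Big(\frac{\beta_t}{1-\beta_t}\Big)^{n-1}.$$
By (4) and (5),
$$\tau_{in}(T)\le2n\sum_{t=1}^T\mathbb P(Z_t=n)\le2n\big(3+(3/2)^{n-1}S(T)\big).$$
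Finally, $p_{in}(T)\le1$ gives $1+K_i(T)\le n+\tau_{in}(T)$. Since $S$ is nondecreasing, b) follows. ∎

For a constant matrix, the speed of the clock is explicit.

**Proposition 1.** Let $A(t)=A$ be irreducible, with mean hitting times $H_{ij}$, where $H_{ii}=0$. Put $\mathcal H=n^{-2}\sum_{i,j}H_{ij}$ and $H_{\max}=\max_{i,j}H_{ij}$. Then
$$\frac{T-H_{\max}}{\mathcal H}\le1+K_i(T)\le\frac{T+2H_{\max}}{\mathcal H}.$$

*Proof.* Let $\bar H_j=\frac1n\sum_kH_{jk}$ and $\tau'_{ij}(t)=(t-H_{ij}-\bar H_j)/\mathcal H$. For $i\ne j$ we have $H_{ij}=1+\sum_kA_{ik}H_{kj}$, so $\tau'$ satisfies the off-diagonal recursion. Row $i$ of $\tau'(t)$ has mean $(t-\bar H_i)/\mathcal H-1=\tau'_{ii}(t)-1$, so (2) holds as well.

The recursion preserves order and commutes with adding a constant to all entries. The inequalities $\tau'\le\tau\le\tau'+2H_{\max}/\mathcal H$ hold at time $0$, and hence at all times. Taking row means proves the claim. ∎

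## IV. Application to Subgradient Methods

We now study (1) for the problem $\min_{x\in\mathcal X}f(x)$, with optimal value $f^*$. The matrices are again arbitrary.

**Assumption 2.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex. Each $f_i$ is convex, and its subgradients at points of $\mathcal X$ have norm at most $L$. All agents start at a common point of $\mathcal X$ within distance $R$ of a minimizer $x^*$.

We write $D$ for an upper bound on the diameter of $\mathcal X$. It matters only when the gains below vary.

### A. A Causal Stretch Rule

Each agent uses its clock increment as its stretch:

$$s_i(t)=\alpha_i(t)h_i(t). \tag{6}$$

The gains $\alpha_i(t)>0$ must satisfy $\alpha_i(t)\le\alpha_j(t-1)$ whenever $t\ge2$ and $A_{ij}(t)>0$. Any common nonincreasing sequence qualifies. Starting from zero, the agents also update
$$u_i(t)=\sum_jA_{ij}(t)u_j(t-1)+s_i(t)v_i(t),\qquad \Gamma_i(t)=\sum_jA_{ij}(t)\Gamma_j(t-1)+s_i(t),$$
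and output $\hat x_i(t)=u_i(t)/\Gamma_i(t)$. The denominator is positive because $h_i(1)=1/(n-1)$, and the output is a convex combination of earlier iterates. For the analysis, define $\Gamma'_i(t)$ like $\Gamma_i(t)$, with $\alpha_i(t)s_i(t)$ in place of $s_i(t)$. Put $\bar\alpha=\max_j\alpha_j(1)$.

**Theorem 2.** Under Assumption 2 and rule (6), for every sequence of matrices, every agent $i$ and every $T\ge1$,

$$f(\hat x_i(T))-f^*\le\frac{R^2+12L^2\Gamma_i'(T)+9L^2\bar\alpha^2+2LD(\bar\alpha-\alpha_i(T))}{2\Gamma_i(T)}. \tag{7}$$

*Proof.* Take the chain and the targets of Section III-A, and write
$$Y_t=x_{Z_t}(t),\quad V_t=v_{Z_t}(t),\quad a_t=\alpha_{Z_t}(t),\quad h_t=h_{Z_t}(t).$$
These variables are $\mathcal F_t$-measurable, $a_t$ is nonincreasing in $t$, and $V_t=\mathbb E[Y_{t-1}\mid\mathcal F_t]$. Both $Y_T$ and $a_T$ are deterministic. Dropping the arguments $i$ and $T$, we obtain from (5)
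$$\Gamma=\mathbb E\sum_ta_th_t,\qquad\Gamma'=\mathbb E\sum_ta_t^2h_t,\qquad\Gamma\hat x=\mathbb E\sum_ta_th_tV_t .$$
Let $\phi_j=f_j-f_j(x^*)$ and $\phi=f-f^*$. On $\mathcal X$ we have $\phi\ge0$ and $|\phi_j|\le LD$.

**Step 1: averaging dissipates energy.** Nonexpansiveness of the projection and the subgradient inequality give
$$\|Y_t-x^*\|^2\le\|V_t-x^*\|^2-2a_th_t\phi_{Z_t}(V_t)+L^2a_t^2h_t^2 .$$
Since $V_t$ is a conditional mean,
$$\mathbb E\|V_t-x^*\|^2=\mathbb E\|Y_{t-1}-x^*\|^2-\mathbb E\|Y_{t-1}-V_t\|^2.$$
Define $Q=\sum_t\mathbb E\|Y_{t-1}-V_t\|^2$ and $\Sigma=\mathbb E\sum_ta_th_t\phi_{Z_t}(V_t)$. Summing over $t$ and using $h_t\le2$ gives

$$\|Y_T-x^*\|^2+Q+2\Sigma\le R^2+2L^2\Gamma'. \tag{8}$$

**Step 2: the targets sample the objectives uniformly.** Set $V_{T+1}=Y_T$ and $a_{T+1}=a_T$. For $0\le m\le N+1$, let $W_m=V_{\theta_m}$ and $c_m=a_{\theta_m}$. Lemma 2 and Jensen's inequality give

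$$\mathbb E\sum_{m=1}^Nc_m\phi_{J_m}(W_m)=\Sigma,\qquad \mathbb E\sum_{m=1}^Nc_m^2=\Gamma',\qquad \mathbb E\sum_{m=1}^Nc_m\phi(W_m)\ge\Gamma\phi(\hat x). \tag{9}$$

The event $\{N\ge m-1\}$, and on it the variables $c_{m-1}$ and $W_{m-1}$, are determined by $Z,J_1,\dots,J_{m-1}$. The target $J_m$ is uniform and independent of these. Since $\mathbb EN<\infty$ and all summands are bounded,

$$\mathbb E\sum_{m=1}^{N+1}c_{m-1}\phi_{J_m}(W_{m-1})=\mathbb E\sum_{m=0}^Nc_m\phi(W_m)\ge\Gamma\phi(\hat x). \tag{10}$$

For $1\le m\le N+1$, Lipschitz continuity gives
$$c_{m-1}\phi_{J_m}(W_{m-1})\le c_m\phi_{J_m}(W_m)+LD(c_{m-1}-c_m)+Lc_m\|W_m-W_{m-1}\|.$$
Sum over $m$, note that $c_{N+1}\phi_{J_{N+1}}(W_{N+1})\le La_T\|Y_T-x^*\|$, and apply (9) and (10). The result is

$$\Gamma\phi(\hat x)\le\Sigma+La_T\|Y_T-x^*\|+LD(\bar\alpha-a_T)+L\Delta, \tag{11}$$

where $\Delta=\mathbb E\sum_{m=1}^{N+1}c_m\|W_m-W_{m-1}\|$.

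**Step 3: the dissipated energy bounds the motion between targets.** Let $M_t=\sum_{r=t+1}^T(Y_{r-1}-V_r)$, so that $M_T=M_{T+1}=0$. For $1\le t\le T$,
$$V_{t+1}-V_t=(Y_t-V_t)+(M_{t+1}-M_t),\qquad\|Y_t-V_t\|\le La_th_t .$$
Apply Lemma 3 with $\lambda_t=2La_t$, and set $\widetilde M_{T+1}=0$. This gives
$$\mathbb E\sum_{t=1}^Ta_t\|\widetilde M_t-\widetilde M_{t+1}\|\le\frac{Q}{2L}.$$
Replace $M$ by $\widetilde M$ at the two times $\theta_{m-1}$ and $\theta_m$. Since $c_m\le a_t$ for $t\le\theta_m$, we obtain
$$c_m\|W_m-W_{m-1}\|\le\sum_{t=\theta_{m-1}}^{\theta_m-1}a_t\big(La_th_t+\|\widetilde M_t-\widetilde M_{t+1}\|\big)+2Lc_m(c_m+c_{m-1}).$$
The last term is at most $4Lc_{m-1}^2$, and the ranges of summation partition $\{1,\dots,T\}$. By (9),

$$\Delta\le L\Gamma'+\frac{Q}{2L}+4L(\bar\alpha^2+\Gamma'). \tag{12}$$

Multiply (11) by two and substitute (8) and (12). The terms in $Q$ cancel, and $2La_T\|Y_T-x^*\|-\|Y_T-x^*\|^2\le L^2\bar\alpha^2$. What remains is (7). ∎

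**Corollary 1.** Let Assumption 2 hold.

a) Given $0<\varepsilon\le LR$, use the constant gain $\alpha=\varepsilon/(14L^2)$. Then $f(\hat x_i(T))-f^*\le\varepsilon$ whenever $K_i(T)\ge14L^2R^2/\varepsilon^2$.

b) Let $\hat K_i(0)=0$, and let $\hat K_i(t)$ be the maximum of $K_i(t)$ and of all $\hat K_j(t-1)$ with $A_{ij}(t)>0$. Use the gains $\alpha_i(t)=D/\big(L(1+\hat K_i(t))^{1/2}\big)$, and forward with $\hat K_i(t)$ the output that set this record. Then the point held by agent $i$ after round $T$ has error at most
$$12LD\,\frac{1+\ln(1+\hat K_i(T))}{\sqrt{1+\hat K_i(T)}}.$$

*Proof.* **Part a).** With $K=K_i(T)\ge14$, we have $\Gamma=\alpha K$ and $\Gamma'=\alpha^2K$. The right side of (7) is at most $R^2/(2\alpha K)+7\alpha L^2\le\varepsilon$.

**Part b).** It suffices to treat a record, that is, a pair $(i,T)$ with $\hat K_i(T)=K_i(T)=K$. The claim is trivial for $K<1$, so assume $K\ge1$. Put $k_t=K_{Z_t}(t)$, so that $k_t-h_t=\mathbb E[k_{t-1}\mid\mathcal F_t]$. By concavity of the logarithm,
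$$\mathbb E\frac{h_t}{1+k_t}\le\mathbb E\ln(1+k_t)-\mathbb E\ln(1+k_t-h_t)\le\mathbb E\ln(1+k_t)-\mathbb E\ln(1+k_{t-1}).$$
Hence $L^2\Gamma'\le D^2\ln(1+K)$. Also $\Gamma\ge\alpha_i(T)K$ and $\bar\alpha\le D/L$. Taking $R=D$ in (7) bounds the error by $6LD(1+\ln(1+K))\sqrt{1+K}/K$, which implies the claim. ∎

*Remark.* Neither rule needs advance information about the matrices, and each agent can read its accuracy guarantee from its own clock. Rule a) uses only weighted averages of the messages $(x_j,u_j,\tau_{j1},\dots,\tau_{jn})$. Since (7) holds for each sequence separately, the matrices may also be chosen in reaction to the agents' states.

### B. A Lower Bound for All Stretches

We now give the agents more freedom. After forming $v_i(t)$, agent $i$ may take any finite number of projected subgradient steps on $f_i$. Their lengths may be arbitrary real numbers, chosen with knowledge of all objectives and all matrices.

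**Theorem 3.** For every $\kappa\ge0$ there is a problem satisfying Assumption 2, with linear objectives on a simplex in $\mathbb R^n$, that has the following property. For every sequence of matrices and every choice of steps,

$$f(x)-f^*\ge\frac{LR}{\sqrt{8n(1+\kappa)}} \tag{13}$$

for all $x$ in the convex hull of $\{x_i(t):K_i(t)\le\kappa\}$.

*Proof.* Write $\operatorname{av}(y)$ for the mean of the entries of $y$. Let $\delta=1/(2+2\kappa)$ and $\rho=1-\delta$. Make $\mathbb R^n$ a Euclidean space with the inner product
$$\langle y,y'\rangle=\frac1n\sum_jy_jy_j'-\rho\operatorname{av}(y)\operatorname{av}(y'),$$
which is positive definite because $\rho<1$. All norms, gradients and projections refer to this inner product. Define
$$f_i(y)=\langle ne_i,y\rangle=y_i-\rho\operatorname{av}(y),\qquad\mathcal X=\{y:\ f_j(y)\ge0\ \text{for all }j,\ \operatorname{av}(y)\le1\}.$$
Then $f(y)=\delta\operatorname{av}(y)$. Points of $\mathcal X$ have nonnegative mean and hence nonnegative entries, so $\mathcal X$ is a compact simplex. The minimizer is $0$, with $f^*=0$. All agents start at $\mathbf 1\in\mathcal X$. Since $\|ne_i\|^2=n-\rho$ and $\|\mathbf 1\|^2=\delta$, Assumption 2 holds with $L=\sqrt n$ and $R=\sqrt\delta$. Other values of $L$ and $R$ follow by rescaling.

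Measure progress by $\zeta(y)=(\mathbf 1-y)/\delta$. For $y\in\mathcal X$ we have $\operatorname{av}(\zeta)\ge0$, and the constraint $f_i(y)\ge0$ reads $\zeta_i\le1+\rho\operatorname{av}(\zeta)$. Therefore

$$\zeta_i\le1+\operatorname{av}(\zeta),\qquad\text{that is,}\qquad\zeta_i\le\frac{n+\sum_{j\ne i}\zeta_j}{n-1}. \tag{14}$$

Consider one step $y=\mathcal P_{\mathcal X}[v-s\,ne_i]$ of agent $i$, with $v\in\mathcal X$ and $s\in\mathbb R$. If $\operatorname{av}(y)<1$, the optimality conditions for the projection give $y=v-s\,ne_i+\sum_j\nu_je_j$ with all $\nu_j\ge0$. Thus $y_j\ge v_j$ for $j\ne i$. If $\operatorname{av}(y)=1$, feasibility gives $y_j\ge\rho$ for all $j$. In both cases,

$$\zeta_j(y)\le\max\{\zeta_j(v),1\}\qquad(j\ne i). \tag{15}$$

We claim that $\zeta_j(x_i(t))\le1+\tau_{ij}(t)$ for all $i,j,t$. This is clear for $t=0$. Suppose it holds for $t-1$. Because $\zeta$ is affine, $\zeta_j(v_i(t))\le1+\tau_{ij}(t)$ for $j\ne i$. By (15) and $\tau\ge0$, every step of agent $i$ preserves these inequalities. Comparing (14) with (2) then gives the inequality for $j=i$.

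Averaging the claim over $j$ shows that, whenever $K_i(t)\le\kappa$,
$$f(x_i(t))\ge\delta\big(1-\delta(1+K_i(t))\big)\ge\frac\delta2=\frac{LR}{\sqrt{8n(1+\kappa)}}.$$
Since $f$ is linear, the bound extends to the convex hull. ∎

*Remark.* For linear objectives it does not matter where the subgradient is evaluated, and a proximal step equals a projected step. Theorem 3 therefore covers the method of [1], proximal variants, line searches and multiple local updates. It also shows that smoothness of the objectives does not improve the rate.

### C. The Optimal Rate

For a given sequence of matrices, define
$$\mathcal E_T=\inf_{\{s_i(t)\}}\ \sup\ \min\big\{f(x)-f^*:\ x\in\operatorname{conv}\{x_i(t):1\le i\le n,\ 0\le t\le T\}\big\}.$$
The supremum runs over all problems satisfying Assumption 2, in any dimension, and over all choices of subgradients in (1).

**Theorem 4.** For every sequence of row-stochastic matrices and every $T\ge1$,
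$$\frac{LR}{\sqrt{8n(1+K^*(T))}}\le\mathcal E_T\le\frac{4LR}{\sqrt{1+K^*(T)}}.$$
The lower bound persists when the stretches may depend on the problem. The upper bound is achieved by rule (6), given only the target accuracy.

*Proof.* For the lower bound, take $\kappa=K^*(T)$ in Theorem 3. If $K^*(T)<14$, the starting point has error at most $LR$, which is below the upper bound. Otherwise, apply Corollary 1a) with $\varepsilon=LR\sqrt{14/K^*(T)}$, at an agent and round where the clock equals $K^*(T)$. ∎

**Corollary 2 (Vanishing weights).** Let $c_n=(56n^2(3/2)^{n-1})^{-1/2}$. The supremum of $\mathcal E_T$ over all sequences satisfying Assumption 1 obeys
$$\frac{c_nLR}{\sqrt{1+S(T)}}\le\sup\mathcal E_T\le\frac{4\sqrt n\,LR}{\sqrt{1+S(T)}}.$$
If $\sum_t\beta_t^{n-1}=\infty$, the rule of Corollary 1b) drives every agent's error to zero on every such sequence. If the sum is finite, there are such a sequence and a problem on which all iterates stay a fixed amount above $f^*$, whatever the stretches.

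*Proof.* The bounds follow from Theorems 1 and 4, and convergence follows from Theorem 1a) and Corollary 1b). If the sum is finite, the sequence of Theorem 1b) has a bounded clock. Apply Theorem 3 with $\kappa$ equal to that bound. ∎

For fixed $n$ and $\beta_t\asymp t^{-b}$, the worst-case rate is thus $T^{-(1-b(n-1))/2}$ when $b<1/(n-1)$, and $(\ln T)^{-1/2}$ when $b=1/(n-1)$. For larger $b$, convergence can fail. Every decay rate allowed in [1] lies in the first regime. In the failing example each matrix has a column bounded below by $1/3$, so the product converges to rank one geometrically.

## V. Examples

We close with three examples that show the sharpness of Theorem 4 in $n$. Two of them use a variant of Theorem 3. Given disjoint sets of agents $B_1$ and $B_2$, a *passage* is a visit of the path $Z_1,Z_2,\dots$ to one set whose preceding visit to $B_1\cup B_2$ was to the other.

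**Proposition 2.** Let $|B_1|=|B_2|=\gamma n/2>0$. Suppose that the expected number of passages is at most $\Pi$ for the chain of every agent and every round up to $T$. Then $\mathcal E_T\ge\gamma LR/\sqrt{32(1+\Pi)}$.

*Proof.* Take the problem of Theorem 3 for two agents. Give its objective $f_a$ to every member of $B_a$, and give the zero objective to all other agents. This multiplies $f$ by $\gamma$.

Define clock rows in $\mathbb R^2$ as follows. Every agent averages, and a member of $B_a$ then resets entry $a$ to $2$ plus the other entry, which is (2) for two agents. The proofs of Lemmas 1 and 2 and of Theorem 3 apply with $B_1$ and $B_2$ as the two possible targets. Agents outside these sets only average, which preserves all the inductive claims.

Given the path, the mean number of targets collected is one at the first visit to $B_1\cup B_2$, two at each passage, and zero otherwise. We may therefore take $\kappa=1+2\Pi$. ∎

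**Example 1 (Complete averaging).** Let $A=\frac1n\mathbf 1\mathbf 1^T$, so that $\mathcal H=n-1$ and $H_{\max}=n$. By Proposition 1, the lower bound of Theorem 4 is at least $LR/(4\sqrt{T+2n})$. With a common stretch $\alpha$, all agents form the same point $v(t)$, and convexity gives
$$\|v(t+1)-x^*\|^2\le\|v(t)-x^*\|^2-2\alpha\big(f(v(t))-f^*\big)+\alpha^2L^2.$$
Choosing $\alpha=R/(L\sqrt T)$ yields $\mathcal E_T\le LR/\sqrt T$. For $T\ge n$, the lower bound is thus attained up to an absolute constant.

**Example 2 (Cyclic shift).** Let $A$ be a cyclic permutation matrix, with $n$ even. Its powers do not converge. Here $\mathcal H=(n-1)/2$ and $H_{\max}=n-1$, so $1+K^*(T)$ is of order $1+T/n$. Proposition 2, applied to the two halves of the cycle with $\Pi=1+2T/n$, gives $\mathcal E_T\ge LR/(8\sqrt{1+T/n})$. The upper bound is thus attained up to an absolute constant.

Examples 1 and 2 have clocks of the same order, while their optimal errors differ by a factor of order $\sqrt n$. No bound depending only on $n$ and the order of the clock can close the gap in Theorem 4.

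**Example 3 (Lazy ring).** Let $A$ be the lazy random walk on a ring, with $n$ divisible by four. Then $\mathcal H=(n^2-1)/3$ and $H_{\max}=n^2/2$. Take two opposite arcs of $n/4$ agents. The walk lifted to $\mathbb Z$ is a martingale with variance $1/2$ per step, and each passage displaces it by at least $n/4$. Orthogonality of its increments between passages allows $\Pi=8T/n^2$. For $T\ge n^2$, Theorem 4 and Proposition 2 show that $\mathcal E_T$ is of order $LRn/\sqrt T$, with absolute constants. On this balanced network, no stretches improve on order $n^2/\varepsilon^2$ rounds.

## VI. Conclusion

For a fixed number of agents, the best accuracy available to projected subgradient methods over any sequence of stochastic matrices is of the order of the inverse square root of a single clock. The agents can compute this clock as they run, and its increments are stretches that achieve the optimal order. Knowledge of the future, negative steps and additional local steps can reduce the error by at most a factor of order $\sqrt n$. For vanishing weights, this gives the worst-case rate and the exact threshold $\sum_t\beta_t^{n-1}=\infty$.

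The upper bounds concern convex objectives and averaged iterates. We have not determined the optimal error of the last iterate, nor a finer invariant that fixes the dependence on $n$ for each individual sequence.
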